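# SEAL: Shared Exploration Lets Independent Learners Match Every Subexponential Algorithm in Pairwise-Structured Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative learners that keep one value table per agent often settle on a poor equilibrium. This paper determines how much of that loss structured exploration can remove. We consider any class of common-payoff games defined by requiring all two-agent restrictions to lie in a full-dimensional convex cone, closed under swapping and freezing players. Every such class has a sharp performance threshold, given by a variational formula. Independent learners that see only the team reward and a shared random seed come within $\varepsilon$ of the threshold after $\mathrm{poly}(n,1/\varepsilon)$ episodes, even with noisy rewards and adversarially changing games. Beating the threshold by a constant takes $e^{\Omega(n)}$ queries, even for a centralized algorithm with exact rewards. For these classes, a first-order form of Vondrák's symmetry gap is therefore the only obstruction to query-efficient optimization. When total marginal contributions are bounded, one finite set of exploration policies serves all team sizes and the learners run in polynomial time.

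## 1 Introduction

A team of $n$ agents with $U$ actions each has $U^n$ joint actions, so practical cooperative learners keep one value table per agent [5, 23]. Such learners can be trapped, because an action that is excellent with the right partners may look bad on average. Remedies fall into two groups. One enlarges the value representation [2, 22]. The other correlates the agents' exploration [18, 26].

Zhang, Liang, Wu and Fang [26] argue for the second remedy. In a two-player climb game, they compare uniform and $\epsilon$-greedy exploration with a strategy in which both agents play the same random action. Their method, MESA, learns exploration policies from similar tasks, and in experiments these policies transfer from two agents to three. This raises a general question. *Given a class of games, how much reward is lost by using independent learners with well-chosen exploration in place of the best centralized algorithm?*

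We prove that nothing is lost when the class has a *pairwise structure* (Section 3). Examples include supermodular, submodular and $k$-submodular games. The games may have interactions of every order; only the condition defining the class is pairwise. For each structure and each $\alpha\in[0,1]$ we define a number $\Delta_\alpha\ge0$ and show that the worst-case guarantee

$$\alpha\max R-\Delta_\alpha$$

is a sharp threshold. No algorithm improves on it by a constant with subexponentially many queries (Theorem 4.2). Our method, *Shared Exploration with Additive Learners* (SEAL), approaches it in polynomially many episodes without communication (Theorem 5.2). Under a stability condition, its exploration policies do not depend on the team size (Theorem 5.3).

The proof is a duality between exploration and concealment. If no good exploration strategy exists, the minimax theorem gives a random game that almost hides each agent's part of a good joint action. We repair this game so that it hides exactly, and then amplify it into an exponentially hard one.

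Our results concern one-step games with a given structure. In general we prove that the exploration policies exist, without an efficient way to find them.

## 2 Related Work

Mahajan et al. [18] and Zhang et al. [26] show that standard exploration fails on particular matrix games. Li et al. [16] study stationarity and traps for independent common-reward learners. Bharadwaj et al. [1] use a common seed to explore the diagonal of a symmetric game. We instead compare independent learners with all algorithms, on all pairwise structures.

The closest work is Vondrák's symmetry gap theorem [25], which builds on [7]. It turns a symmetric instance of submodular maximization into an exponential query lower bound. Lemma A.2 adapts his cloning construction and slowly varying cutoff. We replace group symmetry by a linear condition and allow general cones, which makes a converse possible. He also treats feasibility constraints, which we do not. Ene, Vondrák and Wu [6] relate symmetry gaps to linear programming gaps. Oracle thresholds have otherwise been found class by class, for example in [3, 7], [4, 13] and [14, 27]. General theorems are known for explicitly given bounded-arity constraints: the dichotomy of Thapper and Živný [24], and Raghavendra's optimal approximation theorem under the Unique Games Conjecture [21]. Ours is an unconditional counterpart for black-box rewards.

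Choosing an exploration distribution and an estimator together by minimax is the exploration-by-optimization principle [9, 15]. Applied directly, it keeps weights on all joint actions and does not give a gap between polynomial and exponential complexity. Additive surrogates appear in online submodular minimization [10], non-oblivious search [8] and upper-linearizable optimization [20]. Niazadeh et al. [19] convert certain greedy algorithms into online ones. Theorem 5.1 shows that an optimal additive surrogate always exists.

## 3 Preliminaries

**Cooperative Games.** Each of $n\ge2$ agents has actions $\mathcal A=\{0,\dots,U-1\}$, where $U\ge2$. A game is a function $R:\mathcal A^n\to\mathbb R$. We extend it multilinearly, so $R(p_1,\dots,p_n)$ is the expected reward under independent mixed actions. We write $\mathbf e_a$ for the point mass at $a$. A *restriction* of $R$ is a two-player game obtained by fixing the actions of all but two agents.

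**Pairwise Structure.** A *structure* is a closed convex cone $\Gamma\subseteq\mathbb R^{\mathcal A\times\mathcal A}$ with three properties.

1. It contains all constant games and is closed under swapping the players.
2. It is closed under freezing: if $\gamma\in\Gamma$ and $b_0\in\mathcal A$, then $(a,b)\mapsto\gamma(a,b_0)$ is in $\Gamma$.
3. It has nonempty interior.

One may regard $\Gamma$ as a family of two-player training tasks. Let $\Gamma_n$ be the set of $n$-agent games whose restrictions all lie in $\Gamma$, and let $\mathcal G_n$ be those with values in $[0,1]$. The set $\mathcal G_n$ is compact and convex. Permuting agents, adding dummy agents and freezing agents all preserve membership.

By symmetrizing, scaling and shifting an interior point, we fix a symmetric game $\gamma$ and a *margin* $c\in(0,\frac12]$ such that every game within sup-distance $c$ of $\gamma$ lies in $\mathcal G_2$.

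**Feedback.** In our upper bounds, an adversary chooses $R_t\in\mathcal G_n$ based on the past. The agents then receive a fresh shared seed and act. They observe only a reward $r_t\in[0,1]$ whose conditional mean is the value of $R_t$ at their joint action. In our lower bounds, a centralized randomized algorithm makes adaptive exact queries to one fixed game and outputs a joint action $\hat x$.

Throughout, $\Gamma$ and $\alpha\in[0,1]$ are fixed and $\varepsilon\in(0,1)$.

## 4 A Motivating Example: Climb Games

For $0<\delta<1$, the two-player climb game of [26] with target $u$ is

$$G_u(a,b)=\mathbb 1\{a=b=u\}+(1-\delta)\,\mathbb 1\{a\ne u,\ b\ne u\}.$$

Diagonal exploration solves each $G_u$. For large teams whose restrictions include such games, the outcome depends on the number of targets.

### 4.1 Exploration Challenge

**Definition 4.1.** A *hidden family* is a finitely supported random pair $(R,y)\in\mathcal G_m\times\mathcal A^m$, together with rational distributions $\pi_1,\dots,\pi_m$ on $\mathcal A$, such that $\pi_i(y_i)>0$ always and

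$$\mathbb E\big[R(x)\,\mathbb 1\{y_i=\theta\}\big]=\pi_i(\theta)\,\mathbb E R(x)\qquad\text{for all }x,\ i,\ \theta. \tag{1}$$

Its *gap* is $\alpha\,\mathbb E R(y)-\max_x\mathbb E R(x)$. The *hiding gap* $\Delta_\alpha$ is the supremum of the gaps of hidden families of all sizes $m$.

The zero game shows that $\Delta_\alpha\ge0$. With Bernoulli rewards, (1) says that a success gives the same posterior on $y_i$, whichever joint action produced it. This holds, for instance, if each single $y_i$ has law $\pi_i$ and is independent of $R$.

**Theorem 4.2 (hidden optimum).** *For every $\varepsilon$ there is $b>0$ such that the following holds for all large $n$. For every algorithm making at most $e^{bn}$ exact queries, some $R\in\mathcal G_n$ satisfies*

$$\mathbb E R(\hat x)\le\alpha\max R-\Delta_\alpha+\varepsilon .$$

A hidden family may be small and easy to solve. The proof, in Appendix A.2, replaces each of its agents by a population with secret types. Condition (1) makes the reward insensitive to the types to first order, and the remaining sensitivity can be flattened without leaving the class.

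**Proposition 4.3 (three targets).** *If a structure contains $G_u$ for three distinct targets $u$, then $\Delta_1\ge1/6$.*

So for $U\ge3$, no structure containing all the climb games can be solved to small error with subexponentially many queries.

### 4.2 Structured Exploration

The supermodular structure consists of the games $f$ with $f(a',b')-f(a,b')\ge f(a',b)-f(a,b)$ whenever $a<a'$ and $b<b'$.

**Proposition 4.4 (two targets).** *The supermodular structure contains $G_0$ and $G_{U-1}$, and it has $\Delta_1=0$.*

The proof uses the classical Lovász extension [17], in which all agents apply their quantile functions to one shared uniform number. With uniform marginals this is exactly the diagonal exploration of [26]. We now show that every structure has an exploration strategy that plays this role.

## 5 Method

SEAL has two stages. Meta-training chooses a distribution over exploration policies without seeing the test game. In meta-testing, the agents sample from this distribution with their shared seed and update their own tables.

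### 5.1 Meta-Training

For $m$ agents, a *move* is a tuple $(x,v,\theta,s)\in\mathcal A^m\times[m]\times\mathcal A\times\{\pm1\}$. It means: play $x$, and credit the reward with sign $s$ to action $\theta$ of agent $v$.

**Theorem 5.1 (structured exploration).** *Let $m\ge3$, and let $\pi_1,\dots,\pi_m$ be rational distributions with all entries at least $\rho>0$. Put $\kappa=2m^3/(c\rho\varepsilon)$. There is a distribution $\mu$ on moves such that, for all $R\in\mathcal G_m$ and $y\in\mathcal A^m$,*

$$\alpha R(y)\le\mathbb E_\mu R(x)+\kappa\,\mathbb E_\mu\big[s\,R(x)\big(\mathbb 1\{y_v=\theta\}-\pi_v(\theta)\big)\big]+\Delta_\alpha+\varepsilon. \tag{2}$$

The second term on the right is a sum of one-agent functions of $y$. Each has mean zero under that agent's $\pi_v$, and one observed reward estimates them all without bias. So if exploration earns too little, some single agent receives a signal to move toward $y$. The polynomial bound on $\kappa$ is what excludes intermediate complexities.

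The distribution $\mu$ depends on all the $\pi_v$, which seems to require communication. We avoid this with virtual agents. Let $M=\lceil3nU/\varepsilon\rceil$, and let $\mathcal N$ be the set of distributions on $\mathcal A$ whose entries are positive multiples of $1/M$. Create a virtual agent $(i,g)$ for each $i\in[n]$ and $g\in\mathcal N$, and set $\pi_{(i,g)}=g$.

Meta-training applies Theorem 5.1 once to these virtual agents, with accuracy $\varepsilon/3$. Each $x$ is then a decentralized exploration policy, which tells agent $i$ what to play in each internal state $g$.

### 5.2 Meta-Testing

We round a distribution $w$ to $[w]\in\mathcal N$ as follows. Give each action $a$ the mass $(\lfloor(M-U)w(a)\rfloor+1)/M$, and add any remainder to action $0$.

> **Algorithm 1. SEAL: Meta-Testing, as run by agent $i$**
>
> Set $Q_i\gets0\in\mathbb R^{\mathcal A}$ and $\beta\gets\sqrt{8n\ln U/T}$. For $t=1,\dots,T$:
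> 1. Set $w_i\propto\exp(\beta Q_i)$ and $g_i\gets[w_i]$.
> 2. Read a move $(x,v,\theta,s)\sim\mu$ from the shared seed.
> 3. Play $x_{(i,g_i)}$ and observe the team reward $r_t$.
> 4. If $v=(i,g_i)$, set $Q_i(\theta)\gets Q_i(\theta)+s\,r_t$.

No agent observes another's actions or table. Unlike ordinary independent Q-learning, the seed prescribes the credit as well as the action.

**Theorem 5.2 (optimality of independent learners).** *If $T\ge M^{6U+6}/c^2$, then for every adversary and every fixed $y\in\mathcal A^n$,*

$$\frac1T\,\mathbb E\sum_{t=1}^T r_t\ \ge\ \frac\alpha T\,\mathbb E\sum_{t=1}^T R_t(y)-\Delta_\alpha-\varepsilon. \tag{3}$$

*If the agents may broadcast their $g_i$, a variant achieves (3) with $T=O(n^9U^2\ln U/(c^2\varepsilon^6))$.*

For a fixed game, the joint action of a uniformly random episode has expected reward at least $\alpha\max R-\Delta_\alpha-\varepsilon$. This matches Theorem 4.2.

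### 5.3 Generalization to Larger Teams

Call $R$ *$L$-stable* if

$$\sum_i\big(R(x)-R(z_i,x_{-i})\big)\le L\qquad\text{for all }x,z\in\mathcal A^n.$$

An average of $[0,1]$-valued terms, each involving at most $L$ agents, is $L$-stable. A $[0,1]$-valued submodular set function is $2$-stable, since the removals and the additions each contribute at most $1$.

**Theorem 5.3 (all team sizes).** *For every $L\ge1$ and $\varepsilon$, there are a finite set of randomized exploration policies and a constant $C$, both independent of $n$, with the following property. For every $n$, independent learners using these policies achieve (3) whenever $T\ge Cn^3$ and all $R_t$ are $L$-stable. Each agent performs $O(1)$ real-number operations per episode.*

Hence, if all games in $\bigcup_n\mathcal G_n$ are $L$-stable, the threshold of Theorem 4.2 is approached in polynomial time for each fixed $\varepsilon$.

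## 6 Consequences

**A Dichotomy.** Taking $\alpha=1$ in Theorems 4.2 and 5.2 gives the following.

**Corollary 6.1.** *For every structure, either SEAL finds a joint action with expected suboptimality at most $\varepsilon$ in $\mathrm{poly}(n,1/\varepsilon)$ episodes, or some constant error requires $e^{\Omega(n)}$ exact queries.*

**Optimal Approximation Ratios.** Let $\alpha^\star$ be the largest $\alpha\in[0,1]$ with $\Delta_\alpha=0$. It exists because $\Delta_\alpha$ is continuous and nondecreasing in $\alpha$, and $\Delta_0=0$.

**Corollary 6.2.** *For nonnegative games in $\Gamma_n$, the expected approximation ratio $\alpha^\star-\varepsilon$ is achievable with $\mathrm{poly}(n,1/\varepsilon)$ exact queries. Every fixed ratio above $\alpha^\star$ requires $e^{\Omega(n)}$ queries.*

**Transfer of Existing Algorithms.** By Theorem 4.2, any subexponential $\alpha$-approximation algorithm certifies that $\Delta_\alpha=0$. Theorem 5.2 then gives independent learners with vanishing average $\alpha$-regret under adversarial bandit feedback, however the original algorithm works. This applies to the ratio $1/2$ for submodular games [3]. It also applies to $k/(2k-1)$ for monotone $k$-submodular games [13], which are defined by their restrictions [12, Proposition 5].

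**Private Observations.** Suppose a random state selects a game in $\mathcal G_n$, and agent $i$ sees a signal from a finite set $\Omega_i$. Treat each agent–signal pair as an agent. The expected reward of a deterministic joint policy is then a game in $\mathcal G_{\sum_i|\Omega_i|}$. So SEAL also covers one-step Dec-POMDPs.

**The Interior Assumption.** Full dimension cannot be dropped from Theorem 4.2.

**Proposition 6.3.** *Some closed convex cone satisfies properties 1 and 2 and has $\Delta_1\ge1/9$, although $O(n^2)$ exact queries determine each of its games.*

## 7 Conclusions

For every pairwise structure, the hiding gap is the exact limit of sample-efficient cooperative learning, and independent learners reach it with a shared seed. Centralization, richer value representations and noiseless rewards do not improve this limit. We leave open efficient meta-training, structures defined on three or more agents, and games with controlled transitions.

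# Appendix

## A Proofs

### A.1 A Lemma on Margins

Define

$$J_N(x)=\binom N2^{-1}\sum_{i<j}\gamma(x_i,x_j).$$

Its values lie in $[c,1-c]$.

**Lemma A.1.** *Let $N\ge3$, and let $J'$ be a restriction of $J_N$. Let $e(a,b)=e_0+e_1(a)+e_2(b)+e_{12}(a,b)$, where $|e_1|,|e_2|\le c/N$ and $|e_{12}|\le c/N^2$. Then $J'+e\in\Gamma$.*

*Proof.* Put $B=\binom N2$, and let $l$ range over the $N-2$ fixed agents. Up to a constant, $B(J'+e)$ equals

$$\big[\gamma(a,b)+Be_{12}(a,b)\big]+\sum_l\Big[\gamma(a,x_l)+\frac{Be_1(a)}{N-2}\Big]+\sum_l\Big[\gamma(b,x_l)+\frac{Be_2(b)}{N-2}\Big].$$

We have $B\le N^2$ and $B/(N-2)\le N$. So each bracket is a game within distance $c$ of $\gamma$, possibly frozen and swapped. ∎

### A.2 Proof for Theorem 4.2 (hidden optimum)

We prove a more general lemma, which Appendix A.6 also needs.

Fix a finite set $\mathcal I$ of *roles*, with a rational distribution $\pi_g$ on $\mathcal A$ for each $g\in\mathcal I$. A *block* is a pair $(g,\theta)$ with $\pi_g(\theta)>0$. Let $\mathcal P$ be the polytope of profiles $P=(p_{g\theta})$, which assign a distribution on $\mathcal A$ to each block. The profile $\bar P$ replaces each $p_{g\theta}$ by the role average

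$$\bar p_g=\sum_{\theta'}\pi_g(\theta')\,p_{g\theta'}.$$

The planted profile $P^\circ$ has $p_{g\theta}=\mathbf e_\theta$.

A *population game* $\Phi$ is a finite convex combination of functions

$$P\mapsto R(p_{g_1y_1},\dots,p_{g_my_m}),\qquad R\in\mathcal G_m.$$

The size $m$ may vary between terms, and blocks may repeat. Set

$$\bar\Phi(P)=\Phi(\bar P),\qquad\Lambda(P)=D\Phi(\bar P)[P-\bar P],\qquad\operatorname{gap}\Phi=\alpha\Phi(P^\circ)-\max\bar\Phi.$$

Derivatives are taken within the affine hull of $\mathcal P$, and norms are Euclidean. The norm $\|F\|_{C^2}$ is the maximum of $|F|$, $\|DF\|$ and $\|D^2F\|$ on $\mathcal P$.

**Lemma A.2.** *Let $\eta\in(0,1)$. Let $\sigma$ be the least positive $\pi_g(\theta)$ divided by $2|\mathcal I|$, and put $\tau=\eta c\sigma^2/8$. Suppose $\|\Lambda\|_{C^2}\le\tau$. Then there is $b>0$ such that, for all large $N$ and every algorithm making at most $e^{bN}$ queries, some $f\in\mathcal G_N$ satisfies*

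$$\alpha\max f-\mathbb Ef(\hat x)\ge\operatorname{gap}\Phi-3\eta.$$

*Proof.* Write $d(P)=\|P-\bar P\|$ and $d^\circ=d(P^\circ)$. If $d^\circ=0$, then $\operatorname{gap}\Phi\le0$ and $f=0$ works. So assume $d^\circ>0$.

*Step 1: populations.* Give every role the same number of agents, namely the largest multiple of a fixed common denominator of the $\pi_g$ that fits within $N$. The boundedly many leftover agents have no role. Split each role into its blocks uniformly at random, in the exact proportions $\pi_g$. For large $N$, every block has at least $\sigma N$ agents.

Let $P(x)$ list the empirical action distributions of the blocks. Changing one agent's action moves $P(x)$ by at most $2/(\sigma N)$. The role averages do not depend on the split.

In each term of $\Phi$, draw distinct agents from the required blocks without replacement, and evaluate $R$ on their actions. The expected value is a game in $\mathcal G_N$, by convexity and closure under dummy agents. From a block of size $k$ with empirical distribution $p$, a sequence $a_1,\dots,a_j$ is drawn with probability

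$$\prod_{l=1}^j\frac{k\,p(a_l)-\#\{l'<l:a_{l'}=a_l\}}{k-l+1}.$$

So this game equals $\Phi_N(P(x))$ for a polynomial $\Phi_N$, and $\Phi_N\to\Phi$ in $C^2$. Drawing from whole roles instead gives polynomials $\bar\Phi_N\to\bar\Phi$ in $C^2$, with $\bar\Phi_N(P(\cdot))\in\mathcal G_N$.

*Step 2: flattening.* Let $\Psi=\Phi-\bar\Phi-\Lambda$. Expand the polynomial $\Phi(\bar P+(P-\bar P))$ in powers of $P-\bar P$. Every term of $\Psi$ has degree at least two in $P-\bar P$. Hence, for a constant $K$,

$$|\Psi|\le Kd^2,\qquad\|D\Psi\|\le Kd,\qquad\|D^2\Psi\|\le K.$$

Fix a smooth $h:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $H\ge1$, put $\chi=h(\ln(d/d^\circ)/H)$, with $\chi=0$ where $d=0$. This function is smooth, vanishes where $d\le d^\circ e^{-H}$, and equals $1$ at $P^\circ$. After enlarging $K$ independently of $H$, we have

$$\|D\chi\|\le\frac K{Hd},\qquad\|D^2\chi\|\le\frac K{Hd^2}.$$

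We can therefore fix $H$ so large that, throughout $\mathcal P$,

$$|\Psi|\,\|D\chi\|+|\Psi|\,\|D^2\chi\|+2\|D\chi\|\,\|D\Psi\|\le\tau/2. \tag{4}$$

Define

$$f(x)=(1-\eta)(\bar\Phi+\chi\Psi)(P(x))+\eta J_N(x),$$

$$f_0(x)=(1-\eta)\bar\Phi(P(x))+\eta J_N(x).$$

*Step 3: membership.* The function $\bar\Phi+\chi\Psi=(1-\chi)\bar\Phi+\chi\Phi-\chi\Lambda$ takes values in $[-\tau,1+\tau]$. Since $\tau\le\eta c$, the game $f$ takes values in $[0,1]$.

Fix $x$ and two agents, and let $\chi_0=\chi(P(x))$. Then

$$\bar\Phi+\chi\Psi=(1-\chi_0)\bar\Phi_N+\chi_0\Phi_N+E,$$

where

$$E=(\chi-\chi_0)\Psi-\chi_0\Lambda+(1-\chi_0)(\bar\Phi-\bar\Phi_N)+\chi_0(\Phi-\Phi_N).$$

The part $(1-\chi_0)\bar\Phi_N+\chi_0\Phi_N$ gives a restriction in $\Gamma$, by Step 1.

Within distance $4/(\sigma N)$ of $P(x)$, we have $|\chi-\chi_0|=O(1/N)$, uniformly in $x$ and the split. By (4) and the product rule, $\|DE\|,\|D^2E\|\le2\tau$ there for large $N$.

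When the two agents switch to actions $a$ and $a'$, the profile $P(x)$ moves by a sum $v_a+v'_{a'}$ of two vectors of length at most $2/(\sigma N)$. Write $E(P(x)+v_a+v'_{a'})$ as a constant, two first differences and one mixed second difference. The first differences are at most $4\tau/(\sigma N)\le\eta c/N$ in absolute value. The mixed difference is at most $8\tau/(\sigma N)^2=\eta c/N^2$.

By Lemma A.1, the restriction of $\eta J_N+(1-\eta)E(P(\cdot))$ lies in $\Gamma$. Thus $f\in\mathcal G_N$. The same argument with $\chi\equiv0$ gives $f_0\in\mathcal G_N$.

*Step 4: indistinguishability.* Fix $x$. Each coordinate of $P(x)$ is the mean of at least $\sigma N$ indicators sampled without replacement from a role. By Hoeffding's inequality [11], it differs from the role average by more than $t$ with probability at most $2e^{-2\sigma Nt^2}$. So for some $b>0$ and all large $N$,

$$\Pr[f(x)\ne f_0(x)]\le\Pr\big[d(P(x))>d^\circ e^{-H}\big]\le e^{-2bN}.$$

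Fix the algorithm's coins and run it on $f_0$, which does not depend on the split. With probability at least $1-2e^{-bN}$, the games $f$ and $f_0$ agree on all its queries and on its output. In that case its run on $f$ is identical. Therefore

$$\mathbb Ef(\hat x)\le(1-\eta)\max\bar\Phi+\eta+2e^{-bN}.$$

If every agent in each block $(g,\theta)$ plays $\theta$, the reward is at least

$$(1-\eta)(\Phi(P^\circ)-\tau)+\eta c\ge(1-\eta)\Phi(P^\circ).$$

So for some split, $\alpha\max f-\mathbb Ef(\hat x)$ is at least $(1-\eta)\operatorname{gap}\Phi-\eta-2e^{-bN}$. Since $\operatorname{gap}\Phi\le1$, this is at least $\operatorname{gap}\Phi-3\eta$ for large $N$. ∎

*Proof of Theorem 4.2.* Take a hidden family with gap at least $\Delta_\alpha-\varepsilon/2$, and write $\bar R=\mathbb ER$. Use its agents as roles, and put

$$\Phi(P)=\mathbb ER(p_{1y_1},\dots,p_{my_m}).$$

By multilinearity and (1),

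$$\Lambda(P)=\sum_{i,\theta}\mathbb E\big[\mathbb 1\{y_i=\theta\}R(p_{i\theta}-\bar p_i,\bar p_{-i})\big]=\sum_i\bar R\Big(\sum_\theta\pi_i(\theta)(p_{i\theta}-\bar p_i),\ \bar p_{-i}\Big)=0.$$

Also $\Phi(P^\circ)=\mathbb ER(y)$ and $\max\bar\Phi=\max_x\bar R(x)$. Apply Lemma A.2 with $\eta=\varepsilon/6$. ∎

### A.3 Proofs for Propositions 4.3 and 4.4 (climb games)

Both proofs use the identity

$$G_u(a,b)=(2-\delta)\mathbb 1\{a=b=u\}+(1-\delta)\big(1-\mathbb 1\{a=u\}-\mathbb 1\{b=u\}\big). \tag{5}$$

*Proof of Proposition 4.3.* Freezing gives $\mathbb 1\{a=u\}=G_u(a,u)\in\Gamma$. By (5), $\mathbb 1\{a=b=u\}\in\Gamma$ for each of the three targets. We now use the familiar three-terminal gap example for multiway cut (compare [6]).

Label both the targets and three agents by $0,1,2$. Choose $k$ uniformly, let $i,j$ be the other two labels, and set $R(x)=\mathbb 1\{x_i=x_j=k\}$. Let $(y_i,y_j)$ be $(k,k)$ or $(j,i)$ with equal probability, and let $y_k$ be uniform on $\{i,j\}$.

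Given $R$, each $y_l$ is uniform on $\{0,1,2\}\setminus\{l\}$, so (1) holds. We have $\mathbb ER(y)=1/2$. Any two of the three games demand different actions from their common agent, so $\max_x\mathbb ER(x)=1/3$. ∎

*Proof of Proposition 4.4.* The game $(a,b)\mapsto ab$ is an interior point of the cone, and properties 1 and 2 are immediate. By (5), $G_0$ and $G_{U-1}$ are supermodular.

Take any hidden family. List the pairs $(i,a)$ with $a\ge1$ in nonincreasing order of $\pi_i(\{a,\dots,U-1\})$, breaking ties by smaller $a$. Call the $k$-th pair $(i_k,a_k)$ and its probability $t_k$. Start from $x^0=(0,\dots,0)$, and obtain $x^k$ by raising agent $i_k$ from $a_k-1$ to $a_k$.

Telescope $R$ along the coordinatewise minima $y\wedge x^k$. Step $k$ contributes only if $y_{i_k}\ge a_k$. Raising the other agents to their actions in $x^{k-1}$ can only increase that contribution. Hence

$$R(y)\le R(x^0)+\sum_k\mathbb 1\{y_{i_k}\ge a_k\}\big(R(x^k)-R(x^{k-1})\big).$$

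By (1), the right side has expectation $\bar R(x^0)+\sum_kt_k(\bar R(x^k)-\bar R(x^{k-1}))$. Since the $t_k$ are nonincreasing in $[0,1]$, this is a convex combination of the values $\bar R(x^k)$. So the gap is at most zero. ∎

### A.4 Proof for Theorem 5.1 (structured exploration)

*Proof.* Consider the zero-sum game in which one player chooses a move and the other chooses $(R,y)$ and receives

$$\alpha R(y)-R(x)-s\kappa R(x)\big(\mathbb 1\{y_v=\theta\}-\pi_v(\theta)\big).$$

There are finitely many moves, and the payoff vectors form a compact set. Suppose that no $\mu$ satisfies (2). By the minimax theorem, some finitely supported law $\lambda$ of $(R,y)$ receives more than $\Delta_\alpha+\varepsilon$ against every move. Define

$$Z_{v\theta}(x)=\mathbb E_\lambda\big[R(x)\big(\mathbb 1\{y_v=\theta\}-\pi_v(\theta)\big)\big].$$

Note that $\sum_\theta Z_{v\theta}=0$. Using both signs $s$, we obtain

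$$\alpha\,\mathbb E_\lambda R(y)-\mathbb E_\lambda R(x)-\kappa|Z_{v\theta}(x)|>\Delta_\alpha+\varepsilon\qquad\text{for all }x,v,\theta.$$

So $|Z_{v\theta}|\le1/\kappa$, and the gap of $\lambda$ exceeds $\Delta_\alpha+\varepsilon$.

We now cancel $Z$ exactly. Let $\eta=\varepsilon/2$. Let $\lambda'$ draw $y$ from the product of the $\pi_v$ and set

$$R=J_m-\frac{1-\eta}\eta\sum_j\frac{Z_{j,y_j}}{\pi_j(y_j)}.$$

The subtracted function is bounded in absolute value by $m/(\eta\kappa\rho)=c/m^2$. So $R$ takes values in $[0,1]$, and $R\in\mathcal G_m$ by Lemma A.1.

Under the product law, $\mathbb 1\{y_v=\theta\}-\pi_v(\theta)$ has mean zero and is independent of the terms with $j\ne v$. Therefore

$$\mathbb E_{\lambda'}\big[R(x)\big(\mathbb 1\{y_v=\theta\}-\pi_v(\theta)\big)\big]=-\frac{1-\eta}\eta\Big(Z_{v\theta}(x)-\pi_v(\theta)\sum_aZ_{va}(x)\Big)=-\frac{1-\eta}\eta Z_{v\theta}(x).$$

It follows that $(1-\eta)\lambda+\eta\lambda'$ satisfies (1), so it is a hidden family. The gap is concave in the law and lies in $[-1,1]$, so the mixing lowers it by at most $2\eta=\varepsilon$. This hidden family has gap greater than $\Delta_\alpha$, a contradiction. ∎

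### A.5 Proof for Theorem 5.2 (optimality of independent learners)

*Proof.* Let $\ell_i^t$ be the increment of $Q_i$ in episode $t$. Its entries lie in an interval of length $1$. By Hoeffding's lemma, $\ln\sum_ae^{\beta Q_i(a)}$ increases by at most

$$\beta\langle\ell_i^t,w_i^t\rangle+\frac{\beta^2}8\mathbb 1\{\ell_i^t\ne0\}.$$

This quantity starts at $\ln U$ and is always at least $\beta Q_i(y_i)$. At most one agent updates in each episode. Summing over agents and episodes gives, on every run,

$$\sum_{t,i}\langle\ell_i^t,\mathbf e_{y_i}-w_i^t\rangle\le\frac{n\ln U}\beta+\frac{\beta T}8=\sqrt{\frac{nT\ln U}2}. \tag{6}$$

Fix an episode, and write $\mathbb E_t$ for expectation given the past and $R_t$. Put $\xi=U/M$. The rounding gives $g_i\ge(1-\xi)w_i$ entrywise, so

$$g_i=(1-\xi)w_i+\xi\zeta_i$$

for some distribution $\zeta_i$.

Call the virtual agents $(i,g_i)$ *active*. The game $R'(x)=R_t(x_{(1,g_1)},\dots,x_{(n,g_n)})$ lies in $\mathcal G_m$, where $m=n|\mathcal N|\ge4$. Apply (2) to $R'$, and average over a random comparator $y'$ with independent coordinates

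$$y'_{(i,g_i)}\sim(1-\xi)\mathbf e_{y_i}+\xi\zeta_i,\qquad y'_{(i,g)}\sim g\quad(g\ne g_i).$$

Then $\mathbb ER'(y')\ge R_t(y)-n\xi$. The mean of $\mathbb 1\{y'_v=\theta\}-\pi_v(\theta)$ is zero when $v$ is inactive. When $v=(i,g_i)$, it equals

$$(1-\xi)\big(\mathbb 1\{y_i=\theta\}-w_i(\theta)\big). \tag{7}$$

The rounding error is thus absorbed by the comparator and is never multiplied by $\kappa$. We obtain

$$\alpha R_t(y)\le\mathbb E_tr_t+(1-\xi)\kappa\,\mathbb E_t\sum_i\langle\ell_i^t,\mathbf e_{y_i}-w_i^t\rangle+\Delta_\alpha+\frac\varepsilon3+n\xi. \tag{8}$$

Here $n\xi\le\varepsilon/3$. Also $m\le M^U$ and $\rho=1/M$, so

$$\kappa=\frac{6m^3M}{c\varepsilon}\le\frac{M^{3U+2}}c.$$

For $T\ge M^{6U+6}/c^2$, this gives $\kappa\sqrt{n\ln U/(2T)}\le nU/M\le\varepsilon/3$. Averaging (8) over $t$ and using (6) proves (3).

With broadcasting, apply Theorem 5.1 in each episode to the real agents, with $\pi_i=g_i$. Add a dummy agent if $n=2$. Then (8) holds with $\kappa=O(n^4U/(c\varepsilon^2))$, which gives the second bound. ∎

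### A.6 Proof for Theorem 5.3 (all team sizes)

*Proof.* Put $\eta=\varepsilon/8$. In this proof, take $M=\lceil32LU/\varepsilon\rceil$ and $\xi=U/M$, so that $\mathcal N$ does not depend on $n$. Use $\mathcal N$ as the set of roles, with $\pi_g=g$, and let $\tau$ be as in Lemma A.2.

Theorem 5.2 gives polynomial-query algorithms with loss arbitrarily close to $\Delta_\alpha$. Together with Lemma A.2, it shows that every population game satisfies

$$\|\Lambda\|_{C^2}\le\tau\quad\Longrightarrow\quad\operatorname{gap}\Phi\le\Delta_\alpha+3\eta. \tag{9}$$

*Step 1: consequences of stability.* Averaging the definition of stability gives $DR(q)[q'-q]\ge-L$ for all mixed profiles $q,q'$. Along $q^t=(1-t)q+tq'$, we have $q'-q=(q'-q^t)/(1-t)$. Integrating gives

$$R(q^t)\ge R(q)-2Lt\qquad(0\le t\le1/2). \tag{10}$$

Now suppose all entries of $q$ are at least $\rho$. Let $v_i=c_i(\mathbf e_a-\mathbf e_0)$ with $|c_i|\le1$. Both $q\pm\rho v$ are mixed profiles, so

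$$\Big|\sum_ic_i\big(R(a,q_{-i})-R(0,q_{-i})\big)\Big|=|DR(q)[v]|\le L/\rho. \tag{11}$$

*Step 2: smoothing.* Draw distributions $z_g$, for $g\in\mathcal N$, independently with density proportional to $\prod_a\big(z_g(a)-\frac1{2U}\big)_+^4$. This density is $C^3$ on the affine hull of the simplex.

An *instance* consists of a size $n$, an $L$-stable $R\in\mathcal G_n$, roles $g_1,\dots,g_n\in\mathcal N$, and $y\in\mathcal A^n$. It defines

$$\Phi(P)=\mathbb E_zR\big(((1-\xi)p_{g_iy_i}+\xi z_{g_i})_i\big).$$

This is a population game, since the noise only averages copies of $R$ with some agents frozen.

For a profile $p=(p_g)_{g\in\mathcal N}$, put $q_i=(1-\xi)p_{g_i}+\xi z_{g_i}$ and define

$$\phi(p)=\mathbb E_zR(q),$$

$$Z_{g\theta a}(p)=\mathbb E_z\sum_{i:g_i=g}\big(\mathbb 1\{y_i=\theta\}-g(\theta)\big)\big(R(a,q_{-i})-R(0,q_{-i})\big).$$

Since $p_{gy_i}-\bar p_g=\sum_\theta(\mathbb 1\{y_i=\theta\}-g(\theta))\,p_{g\theta}$, and the entries of this vector sum to zero,

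$$\bar\Phi(P)=\phi(\bar p),\qquad\Lambda(P)=(1-\xi)\sum_{g,\theta,a}Z_{g\theta a}(\bar p)\,p_{g\theta}(a). \tag{12}$$

By (11) with $\rho=\xi/(2U)$, the integrands defining $\phi$ and $Z$ are bounded independently of the instance. Each is convolved with a fixed compactly supported $C^3$ density. So $\phi$ and $Z$ are bounded in $C^3$, uniformly over all instances and their convex combinations.

*Step 3: a finite set of policies.* There are a finite set $\mathcal S$ of rational profiles and a number $\kappa$ such that every convex combination of instances satisfies

$$\max\phi\le\max_{\mathcal S}\phi+\eta,\qquad\text{and}\qquad\max_{\mathcal S}|Z|\le1/\kappa\ \Longrightarrow\ \|\Lambda\|_{C^2}\le\tau. \tag{13}$$

Here $|Z|$ is the largest absolute value of a component. The first property holds for any sufficiently fine net. Suppose the second failed along finer and finer nets with $\kappa\to\infty$. By Arzelà–Ascoli, a subsequence of the offending functions $Z$ would converge in $C^2$. The limit would be zero, so $\|\Lambda\|_{C^2}\to0$ by (12), a contradiction.

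Let a move now be $(p,g,\theta,a,s)$ with $p\in\mathcal S$. An instance receives the payoff

$$\alpha\Phi(P^\circ)-\phi(p)-s\kappa Z_{g\theta a}(p).$$

Suppose a convex combination of instances received more than $\Delta_\alpha+4\eta$ against every move. Then $|Z|\le1/\kappa$ on $\mathcal S$. By (13), we would have $\|\Lambda\|_{C^2}\le\tau$ and $\operatorname{gap}\Phi>\Delta_\alpha+3\eta$, contradicting (9).

The payoff vectors form a bounded subset of a finite-dimensional space. Apply the minimax theorem to their closed convex hull, and approximate the resulting strategy by a rational one. This gives a distribution $\mu$, independent of $n$, such that every instance satisfies

$$\alpha\Phi(P^\circ)\le\mathbb E_\mu\phi(p)+\kappa\,\mathbb E_\mu[sZ_{g\theta a}(p)]+\Delta_\alpha+5\eta. \tag{14}$$

*Step 4: the learners.* The agents compute $w_i$ and $g_i=[w_i]$ as in Algorithm 1. The seed supplies $z$ and a move drawn from $\mu$. Each agent $i$ samples its action privately from $q_i$.

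With probability $\eta$, the seed also names a uniformly random agent $i$ and a uniform sign $s'$. That agent instead plays $a$ if $s'=1$, and plays $0$ otherwise. If $g_i=g$, it adds $ss'r_t$ to $Q_i(\theta)$. Inequality (6) still holds, and $\mathbb E_tr_t\ge\mathbb E_\mu\phi(p)-\eta$.

Average (14) over independent comparators $y_i'\sim(1-\xi)\mathbf e_{y_i}+\xi\zeta_i$, with $\zeta_i$ as in Appendix A.5. The two noises have total weight at most $2\xi$. So (10) gives

$$\mathbb E\,\Phi(P^\circ)\ge R_t(y)-4L\xi\ge R_t(y)-\eta.$$

Using (7) for the $Z$ term, we obtain

$$\alpha R_t(y)\le\mathbb E_tr_t+\frac{2n\kappa(1-\xi)}\eta\,\mathbb E_t\sum_i\langle\ell_i^t,\mathbf e_{y_i}-w_i^t\rangle+\Delta_\alpha+7\eta.$$

By (6), the expected time average of the second term is at most $\eta$ once $T\ge2\kappa^2n^3\ln U/\eta^4$. This proves (3). All tables have size independent of $n$, which gives the bound on operations. ∎

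### A.7 Proofs for Corollary 6.2 and Proposition 6.3

*Proof of Corollary 6.2.* The lower bound is Theorem 4.2. For the upper bound, it remains to find the scale of $R$. We may assume $n\ge3$, $\alpha^\star>\varepsilon$ and $\max R>0$.

Apply Theorem 5.1 to $R/\max R$, with $\alpha=\alpha^\star$, uniform $\pi_v$, accuracy $\alpha^\star/2$, and $y$ a maximizer. This gives

$$\mathbb E_\mu R(x)\ge2t\max R,\qquad t=\frac{\alpha^\star}{4(1+\kappa)}.$$

So a sample from $\mu$ has reward at least $t\max R$ with probability at least $t$. Let $B$ be the best reward among $\lceil t^{-1}\ln(2/\varepsilon)\rceil$ samples. With probability at least $1-\varepsilon/2$, the game $tR/B$ lies in $\mathcal G_n$ and has maximum at least $t$. Run SEAL on it with accuracy $\varepsilon t/2$. The expected ratio is at least $(1-\varepsilon/2)(\alpha^\star-\varepsilon/2)\ge\alpha^\star-\varepsilon$. ∎

*Proof of Proposition 6.3.* Let $U=3$ and $I(a,b)=\mathbb 1\{a=b\}-\frac13$. Let $\Gamma$ be the linear span of $I$ and all games that depend on one player. Properties 1 and 2 hold.

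Take $y$ uniform on $\mathcal A^2$ and set

$$R(x)=\tfrac12+\tfrac12I(y_1,y_2)\,\mathbb 1\{x_1=x_2\}.$$

Then $\mathbb E[R(x)\mid y_i]=\frac12$ and $\mathbb ER(y)=\frac12+\frac19$. So $\Delta_1\ge\frac19$.

Now take $R\in\Gamma_n$, and write its orthogonal decomposition under the uniform measure as $\sum_SR_S$. For any two agents $i,j\in S$, the pairwise condition forces $R_S$ to be $I(x_i,x_j)$ times a function of the other coordinates.

Suppose $S$ contains three agents $i,j,l$ and $R_S\ne0$. Using the factor $I(x_i,x_j)$, we can fix all coordinates except $x_i$ so that $x_j\ne x_l$ and $R_S$ is a nonzero function of $x_i$. This function is a multiple of both $I(\cdot,x_j)$ and $I(\cdot,x_l)$. These are linearly independent, a contradiction.

So $R$ is a sum of terms involving at most two agents. It is therefore determined by its values on the $O(n^2)$ joint actions with at most two nonzero entries. ∎
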